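# LEARNING FROM LABELED AND UNLABELED EXAMPLES WITH GEOMETRIC SIDE INFORMATION: EXACT RATES FOR HIGH-DIMENSIONAL GAUSSIAN MIXTURES WITH BOUNDED MEANS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how labeled and unlabeled examples trade off in a nonparametric two-class problem. Each class is an arbitrary, possibly continuous, mixture of unit-covariance Gaussians in $\mathbb R^N$. The learner knows only that the means lie in a ball of fixed radius and in some unknown set of covering dimension $d$. Suppose there are $m$ labeled and $n$ unlabeled examples, with $m\le n\le N^{2+2/d}$. We show that the minimax excess over the Bayes error is then

$$m^{-\frac{d+2}{4d+4}}+\min\Big\{\big(\tfrac Nn\big)^{\frac14},\ \big(\tfrac Nm\big)^{\frac1{d+2}}\big(\tfrac Nn\big)^{\frac d{4d+8}}\Big\},$$

truncated at 1, up to constants depending only on $d$ and the radius. A polynomial-time algorithm attains this rate. If also $n\le m^2/N$, the order of the error depends on the sample sizes only through the product $m^4n^d$. Under a transversality condition on the Bayes border, the rate is squared. When boundedness is the only assumption on the means, we find the rate for all $m\le N^2$ and all $n\ge m$.

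## 1 INTRODUCTION

In the two-class learning problem, a label $Y\in\{-1,+1\}$ and a pattern $X\in\mathbb R^N$ are drawn from an unknown distribution. The learner receives $m$ independent pairs $(X,Y)$ and $n$ further patterns without labels. It must produce a rule whose error probability $P_{\rm error}$ is close to the least possible value, $P_{\rm Bayes}$. Labels are usually the costly part of the data, and Cover [2] asked how many unlabeled examples make up for one labeled example.

The first answers rest on identifiability. The unlabeled sample reveals the mixture components, and the labels tell which component is which. Castelli and Cover [3] showed that with infinitely many unlabeled examples the excess error decays exponentially in $m$. Ratsaby and Venkatesh [1] gave finite-sample bounds for two Gaussians with unknown means, and asked how the tradeoff depends on the dimension and on the side information. Their estimates put the price of a label at a polynomial in $N$ for this parametric family. For a nonparametric family treated by kernel methods, they report a price at least exponential in $N$.

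Two symmetric Gaussians are now well understood. Lelarge and Miolane [5] computed the limiting Bayes risk. Ţifrea, Yüce, Sanyal and Yang [4] found the minimax rate, which is just the better of the supervised rate and the rate of the "identify, then label" method. In that model, combining the two samples gains nothing further in order of magnitude. For richer models it is known that unlabeled data can help [6, 7, 8], but those results do not give the exact joint dependence on $m$, $n$ and $N$.

This paper gives that dependence for a whole scale of side information. Let

$$X=\theta+Z,$$

where $Z$ is standard normal and independent of $(\theta,Y)$. For $R>0$ and $0<d\le\infty$, let $\mathcal P(d,R)$ consist of all laws of $(\theta,Y)$ such that:

- $|\theta|\le R$;
- for every integer $k\ge1$, the support of $\theta$ can be covered by $k$ balls of radius $Rk^{-1/d}$.

For a suitable $R$, this includes patterns scattered about any bounded Lipschitz image of a $d$-dimensional cube. The set, the distribution on it, the class probabilities and the dependence of $Y$ on $\theta$ are all unknown. When $d=\infty$, only boundedness is assumed, and exponents involving $d$ are read as limits. We study

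$$\mathcal E(m,n)=\inf_{\text{learners}}\ \sup_{\mathcal P(d,R)}\mathbb E\,[P_{\rm error}-P_{\rm Bayes}].$$

The symbol $\asymp$ means equality up to factors depending only on $d$ and $R$. We assume $N\ge4$ and $m\ge1$ throughout.

Identification is of little use here, since even a smooth manifold observed in Gaussian noise can be recovered only at a logarithmic rate [9]. We use the unlabeled sample to choose polynomial features instead.

Several ingredients have precedents. Moment tensors of high-dimensional mixtures were studied by Doss, Wu, Yang and Zhou [10]. The recursive construction of tensor subspaces is due to Liu and Li [11] and was generalized by Diakonikolas and Kane [12], who obtain unspecified polynomial sample bounds. For density estimation with a fixed number of components, He and Cheng [13] estimate separately the terms containing one direction missed by principal component analysis. The contribution here is the exact tradeoff. It comes from bounding the bias by a *product* of two residuals, one paid for by each sample, and from matching lower bounds.

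## 2 PURELY LABELED SAMPLE

We first record the benchmark against which unlabeled examples will be measured.

**Theorem 1** *If $0\le n\le m\le N^{2+2/d}$, then*

$$\mathcal E(m,n)\asymp\min\big\{1,\ (N/m)^{\frac{d+4}{4d+8}}\big\}.$$

Labels may be discarded, so $\mathcal E(m,m)\le\mathcal E(m,n)\le\mathcal E(\lfloor m/2\rfloor,\lfloor m/2\rfloor)$. Theorem 1 therefore follows from the case $n=m$ of Theorem 2 below. For $d=\infty$, the fourth-root upper bound is familiar, up to logarithms, from density estimation over convex hulls [14].

## 3 MIXED SAMPLE

Put $a=2/d$, $\alpha=1+a$ and $\tau=\sqrt{N/n}$. If $n<N$, or if $n$ is below a constant $n_0(d)$, the claimed rate is of constant order and any rule will do. Otherwise set

$$(D,r)=\begin{cases}\big(\tau^{-1/\alpha},\ (\tau m/N)^{1/\alpha}\big)&\text{if }\tau m\ge N,\\[2pt] \big(\min\{\tau^{-1/\alpha},m^{1/(1+\alpha)}\},\ 0\big)&\text{if }\tau m<N.\end{cases}$$

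Let $w_l=(l!)^{-1/(2\alpha)}$, $D_l=\lfloor w_lD\rfloor$ and $r_l=\lfloor w_lr\rfloor$. Let $L$ be the last $l$ with $D_l\ge1$. Pairings $\langle\cdot,\cdot\rangle$ and transposes involve no complex conjugation, and all projections are orthogonal.

**Algorithm T** Replace each training pattern $X$ by $W=X+\mathrm iG$, where $G$ is a fresh standard normal vector. Divide the unlabeled sample into disjoint batches of sizes $\lfloor n/2^l\rfloor$, $1\le l\le L$.

(1) Put $\Pi_1=I$, and $\Pi_l=P_{l-1}\otimes P_1$ for $l\ge2$, where the projections $P_l$ on $(\mathbb R^N)^{\otimes l}$ are defined recursively. For $l\le L$, let $\hat M_l$ be the average over batch $l$ of

$$\operatorname{Re}\big[(\Pi_lW^{\otimes l})(\Pi_lW^{\otimes l})^T\big],$$

viewed as an operator on the range of $\Pi_l$. Let $P_l$ and $Q_l$ project onto its top $D_l$ and top $r_l$ eigenvectors. For $l>L$ put $P_l=Q_l=0$. Set $\Gamma_l=\Pi_l-P_l$. Let $Q_0$ be the scalar 1 if $r>0$, and 0 otherwise.

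(2) Put $U_0=1$ and, for $j\ge1$,

$$U_j=P_j+j\,\Gamma_1\otimes Q_{j-1}+\sum_{l=2}^j\Gamma_l\otimes Q_{j-l}.$$

Let $\hat S_j$ be the average of $\operatorname{Re}[Y\,U_jW^{\otimes j}]$ over the labeled sample.

(3) Draw further standard normal vectors $G_1,\dots,G_m$. Classify $x$ by the sign of $\hat s(x)=\sum_j\hat s_j(x)$, where

$$\hat s_j(x)=\frac1{j!\,m}\sum_{b=1}^m\operatorname{Re}\big\langle\hat S_j,(x+\mathrm iG_b)^{\otimes j}\big\rangle .$$

The operators $P_l$ hold the features found by the unlabeled sample. The features it missed, those of $\Gamma_l$, are left to the labels, but only in combination with the few strongest features, those of $Q_{j-l}$.

Our main result is the following.

**Theorem 2** *If $m\le n\le N^{2+2/d}$, then $\mathcal E(m,n)\asymp\min\{1,\rho\}$, where*

$$\rho=m^{-\frac{d+2}{4d+4}}+\min\Big\{\big(\tfrac Nn\big)^{\frac14},\ \big(\tfrac Nm\big)^{\frac1{d+2}}\big(\tfrac Nn\big)^{\frac d{4d+8}}\Big\}.$$

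*Algorithm T attains this rate with polynomially many arithmetic operations and eigendecompositions of matrices of order at most $N$.*

The tradeoff is not an artifact of nearly indistinguishable classes. The Bayes rule is the sign of the *discriminant*

$$s(x)=\mathbb E\big[Ye^{\langle\theta,x\rangle-|\theta|^2/2}\big].$$

Call the Bayes border *$\Delta$-transversal* if, for some unit vector $u$, scalar $|b|\le R$ and vector $|v|\le R$,

$$\partial_us(x)-b\,s(x)\ge\Delta e^{\langle v,x\rangle}\qquad\text{for all }x.\tag{1}$$

By Jensen's inequality, (1) holds with $\Delta=\delta e^{-R^2/2}$ whenever $Y(\langle u,\theta\rangle-b)\ge\delta$. In particular it holds for two distinct Gaussians, the setting of [1].

**Theorem 3** *There is $\Delta_0(d,R)>0$ with the following property. For $0<\Delta\le\Delta_0$ and $m\le n\le N^{2+2/d}$, the minimax excess error over the $\Delta$-transversal members of $\mathcal P(d,R)$ has order $\min\{1,\rho^2\}$, with constants depending on $d$, $R$ and $\Delta$. Algorithm T attains this order.*

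Some restriction on $n$ is needed in Theorem 2, because a further term eventually appears. For $d=\infty$ we can identify it.

**Theorem 4** *If $d=\infty$, $m\le N^2$ and $n\ge m$, then*

$$\mathcal E(m,n)\asymp\min\Big\{1,\ m^{-1/4}+(N/n)^{1/4}+\min\{m^{-1/6},n^{-1/8}\}\Big\}.$$

No claim about running time is made in Theorem 4.

## 4 PROOFS

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The $L^q$ norm is $\|\cdot\|_q$. For functions of $x$ it is taken under the standard normal law $\gamma$. The constants $A,C\ge1$ depend only on $d$ and $R$ and may grow from line to line.

We use Gaussian hypercontractivity [18]: a real polynomial $f$ of degree at most $j$ satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$.

### 4.1 The Discriminant Function

A rule $\psi:\mathbb R^N\to\{\pm1\}$ has excess error

$$\tfrac12\int(|s|-\psi s)\,d\gamma=\int|s|\,1\{\psi\ne\operatorname{sgn}s\}\,d\gamma.\tag{2}$$

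If $\psi=\operatorname{sgn}\hat s$, then $|s|\le|\hat s-s|$ wherever the signs differ. The excess is then at most $\|\hat s-s\|_1$.

Let $H_j(x)=\mathbb E(x+\mathrm iG)^{\otimes j}$ be the Hermite tensors, and define

$$S_j=\mathbb E\,Y\theta^{\otimes j},\qquad M_j=\mathbb E\,\theta^{\otimes j}(\theta^{\otimes j})^T .$$

The Hermite generating function gives $s=\sum_js_j$, where $s_j=\langle S_j,H_j\rangle/j!$. Recall that $\|\langle T,H_j\rangle\|_2^2=j!\,|\operatorname{Sym}T|^2$, where $\operatorname{Sym}$ denotes symmetrization. Eigenvalues $\lambda_i$ are listed in decreasing order.

**Lemma 1** *For $j\ge1$ and $k\ge0$,*

$$\sum_{i>k}\lambda_i(M_j)\le A^j(k+1)^{-a},\qquad\lambda_{k+1}(M_j)\le A^j(k+1)^{-\alpha}.$$

*Proof.* For $k=0$ use $\operatorname{tr}M_j\le R^{2j}$. For $k\ge1$, choose a point of the support in each covering ball that meets it. Every $\theta$ lies within $2Rk^{-1/d}$ of a chosen point $\theta'$, and then $|\theta^{\otimes j}-\theta'^{\otimes j}|\le2jR^jk^{-1/d}$. So $\theta^{\otimes j}$ stays this close to a subspace of dimension at most $k$, which proves the first bound. The second follows from $\frac{k+1}2\lambda_{k+1}\le\sum_{i>\lfloor k/2\rfloor}\lambda_i$. ∎

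**Lemma 2** *For a real tensor $T$ of order $j\ge1$,*

$$\mathbb E\big[\langle T,W^{\otimes j}\rangle\mid\theta,Y\big]=\langle T,\theta^{\otimes j}\rangle,\qquad\|\langle T,W^{\otimes j}\rangle\|_8^2\le A^jj!\,|T|^2 .$$

*Proof.* We may take $T$ symmetric. The coordinates of $\zeta=Z+\mathrm iG$ are independent and rotation invariant, with $\mathbb E|\zeta_1|^{2l}=2^ll!$. Hence distinct monomials in $\zeta$ are orthogonal, and nonconstant ones have mean zero. This gives the first claim. It also gives, for symmetric $B$ of order $l$,

$$\mathbb E|\langle B,\zeta^{\otimes l}\rangle|^2=2^ll!\,|B|^2.\tag{3}$$

Expanding $(\theta+\zeta)^{\otimes j}$ bounds the conditional second moment by

$$|T|^2\sum_l\binom jl^22^ll!\,R^{2(j-l)}\le j!\,(2+R^2)^j|T|^2 .$$

Apply hypercontractivity, given $\theta$, to the real and imaginary parts. ∎

### 4.2 The Unlabeled Sample

**Lemma 3** *Let $\xi_1,\dots,\xi_\nu$ be independent copies of $\xi\in\mathbb R^p$, where $\nu\ge2p$ and $\|\langle\xi,v\rangle\|_8\le|v|$ for all $v$. Then $\Xi=\|\nu^{-1}\sum\xi_i\xi_i^T-\mathbb E\xi\xi^T\|$ satisfies*

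$$\|\Xi\|_2\le C\big(\sqrt{p/\nu}+p\nu^{-3/4}\big).$$

*Proof.* Multiply $\xi$ by a random sign and add an independent standard normal vector. By Jensen's inequality, $\|\Xi\|_2$ does not decrease. The new vector is centered, with covariance between $I$ and $2I$. We may therefore assume that it is isotropic, with eighth moments of its marginals bounded by an absolute constant.

For such vectors and $\nu\ge2p$, Tikhomirov [15, Corollary 2] proves that

$$\Xi\le C\big(\max_i|\xi_i|^2/\nu+\sqrt{p/\nu}\big)$$

with probability at least $1-1/p$. Since $\mathbb E|\xi|^8\le Cp^4$, we have $\|\max_i|\xi_i|^2\|_2\le Cp\nu^{1/4}$. The Frobenius norm gives $\mathbb E\Xi^2\le Cp^2/\nu$. By Cauchy–Schwarz, the exceptional event then contributes at most $C\sqrt{p/\nu}$ to $\mathbb E\Xi$. This proves the bound for $\|\Xi\|_1$.

To pass to $\|\Xi\|_2$, use the Hoffmann-Jørgensen inequality [16, Theorem 6.20]. It bounds the $L^2$ norm of a sum of independent centered Banach-valued variables by a constant times its $L^1$ norm plus the $L^2$ norm of the largest term. ∎

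In Sections 4.2 and 4.3 we assume $\max\{m,N,n_0\}\le n\le N^{1+\alpha}$. The definitions then give

$$1\le D,\qquad r\le D,\qquad\tau\le D^{-\alpha},\qquad D^2\le\min\{N,n/N\}\le\sqrt n,$$

and $r$ is either 0 or at least 1. They also give

$$D^{-\alpha}(1+r)^{-a}+\frac{D+Nr}m\le C\rho^2.\tag{4}$$

Indeed, if $r\ge1$, then $D\le Nr$ and

$$\tau r^{-a}=Nr/m=\tau^{1/\alpha}(N/m)^{a/\alpha}\le\tau .$$

This is the square of the minimum in $\rho$. If $r=0$, that square equals $\tau$, and both $D^{-\alpha}$ and $D/m$ are at most $\tau+m^{-\alpha/(1+\alpha)}$.

Define the two residuals

$$g_l=\|\Gamma_lM_l\Gamma_l\|,\qquad h_l=\operatorname{tr}\big((I-Q_l)M_l\big),$$

and put $\beta=1-1/(4\alpha)$, so that $3/4\le\beta<1$.

**Lemma 4** *For $l\ge1$,*

$$\|g_l\|_2\le A^l(l!)^\beta D^{-\alpha},\qquad\|h_l\|_2\le A^l(l!)^\beta(1+r)^{-a}.$$

*Also $h_0\le(1+r)^{-a}$.*

*Proof.* The last claim is the definition of $Q_0$. Let $e_l=\|\hat M_l-\Pi_lM_l\Pi_l\|$ for $l\le L$, and $e_l=0$ for $l>L$. We first show that

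$$\|e_l\|_2\le A^l(l!)^\beta\tau.\tag{5}$$

Condition on the earlier batches. By Lemma 2 in order $2l$, $\hat M_l$ is unbiased. It is the difference of the empirical second-moment matrices of the real and imaginary parts of $\Pi_lW^{\otimes l}$.

For $l=1$ these parts are sub-Gaussian. The standard bound $C(\sqrt{N/\nu}+N/\nu)$ for $\nu$ sub-Gaussian vectors [17, Section 4.6] gives (5).

For $2\le l\le L$, their dimension is

$$p=D_{l-1}D_1\le\min\{w_{l-1}N,\sqrt n\}.$$

Since $(L!)^{1/(2\alpha)}\le D\le n^{1/4}$, we have $2^L=n^{o(1)}$. For large $n_0$, the batch size $\nu$ thus satisfies $\nu\ge n/2^{l+1}$ and $\nu\ge2p$. Lemmas 2 and 3 give $\|e_l\|_2\le A^l\,l!\,w_{l-1}^{1/2}\tau$, which implies (5).

Compression to a subspace does not increase any eigenvalue of $M_l$. Weyl's inequality therefore gives

$$g_l\le\lambda_{D_l+1}(M_l)+2e_l .$$

As $(D_l+1)^{-\alpha}\le(l!)^{1/2}D^{-\alpha}$, the first claim follows from Lemma 1 and (5).

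In the same way,

$$\operatorname{tr}\big((\Pi_l-Q_l)M_l\big)\le\sum_{i>r_l}\lambda_i(M_l)+2re_l .\tag{6}$$

Here $(r_l+1)^{-a}\le2^a(l!)^{1/2}(1+r)^{-a}$. Also $r\tau\le2^a(1+r)^{-a}$, because $\tau\le r^{-\alpha}$ when $r\ge1$. So (6) has $L^2$ norm at most $A^l(l!)^\beta(1+r)^{-a}$. This settles $l=1$.

For $l\ge2$ we have $I-\Pi_l\preceq(I-Q_{l-1})\otimes I+I\otimes(I-Q_1)$, and hence

$$\operatorname{tr}\big((I-\Pi_l)M_l\big)\le R^2h_{l-1}+R^{2l-2}h_1 .$$

Adding this to (6) gives a recursion for $h_l$. Unrolling it proves the second claim. ∎

### 4.3 Labeling the Features

*Bias.* Write $P=P_1$. Telescoping gives

$$I=P^{\otimes j}+\sum_{i=0}^{j-1}P^{\otimes i}\otimes\Gamma_1\otimes I^{\otimes(j-1-i)},\qquad P^{\otimes j}=P_j+\sum_{l=2}^j\Gamma_l\otimes P^{\otimes(j-l)}.\tag{7}$$

Put $B_1=\sum_{i=0}^{j-1}P^{\otimes i}\otimes I^{\otimes(j-1-i)}$, and $B_l=P^{\otimes(j-l)}$ for $l\ge2$. Then $\|B_l\|\le j$. Because $S_j$ is symmetric, (7) yields

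$$S_j=\operatorname{Sym}\Big[P_jS_j+\sum_{l=1}^j(\Gamma_l\otimes B_l)S_j\Big].$$

The range of $Q_q$ lies in that of $P^{\otimes q}$. Thus $B_1Q_{j-1}=jQ_{j-1}$, and $B_lQ_{j-l}=Q_{j-l}$ for $l\ge2$. Consequently

$$S_j-\operatorname{Sym}U_jS_j=\operatorname{Sym}\sum_{l=1}^j\big(\Gamma_l\otimes B_l(I-Q_{j-l})\big)S_j .$$

For a random vector $\xi$ and a random scalar $\eta$, Cauchy–Schwarz gives $|\mathbb E\eta\xi|^2\le\|\mathbb E\xi\xi^T\|\,\mathbb E\eta^2$. Take $\xi=\Gamma_l\theta^{\otimes l}$, let $\eta$ run over the coordinates of $Y(I-Q_{j-l})\theta^{\otimes(j-l)}$, and sum. We obtain the key inequality

$$\big|\big(\Gamma_l\otimes(I-Q_{j-l})\big)S_j\big|^2\le g_l\,h_{j-l}.\tag{8}$$

Lemma 4, Cauchy–Schwarz and $l!\,(j-l)!\le j!$ now give

$$\mathbb E|S_j-\operatorname{Sym}U_jS_j|^2\le A^j(j!)^\beta D^{-\alpha}(1+r)^{-a}.\tag{9}$$

*Variance.* We have $\operatorname{rank}\Gamma_l\le w_{l-1}N$ and $\operatorname{rank}Q_q\le w_qr$. Also $w_{l-1}w_{j-l}\le A^jw_j$. Therefore $|U_j|^2\le A^jw_j(D+Nr)$. Applying Lemma 2 to each row of $U_j$ gives

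$$\mathbb E|\hat S_j-U_jS_j|^2\le A^j(j!)^\beta\,\frac{D+Nr}m .\tag{10}$$

By (4), (9) and (10),

$$\mathbb E|\operatorname{Sym}\hat S_j-S_j|^2\le A^{j+1}(j!)^\beta\rho^2 .$$

This also holds for $j=0$, since $1/m\le\rho^2$.

*The decision rule.* Given $\hat S_j$, the mean of $\hat s_j$ is $\langle\hat S_j,H_j\rangle/j!$. By (3), its integrated variance is at most $2^j|\operatorname{Sym}\hat S_j|^2/(j!\,m)$. Using $|S_j|\le R^j$, we conclude that

$$\mathbb E\|\hat s_j-s_j\|_2^2\le A^{j+1}(j!)^{\beta-1}\rho^2 .$$

Since $\beta<1$, Minkowski's inequality gives

$$\mathbb E\Big(\sum_j4^j\|\hat s_j-s_j\|_2\Big)^2\le C\rho^2.\tag{11}$$

With (2), this proves the upper bound of Theorem 2.

*Running time.* We have $U_j=0$ for $j>2L+1$, and $L=O(\log n)$. For $z\in\mathbb C^N$, the coordinates of $P_lz^{\otimes l}$, $Q_lz^{\otimes l}$ and $\Gamma_lz^{\otimes l}$ are computed recursively from $P_{l-1}z^{\otimes(l-1)}\otimes P_1z$. That vector has at most $N$ coordinates. Each $\hat S_j$ is stored as $j+1$ blocks of at most $N^2$ numbers, so no full tensor is ever formed.

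### 4.4 The Lower Bound

Let the law of $(\theta,Y)$ depend on a random parameter $\omega$, with $\mathbb E[\theta\mid\omega]=0$ and $|\theta|\le1$. Let $s_\omega$ be the discriminant and $F_\omega$ the density of $X$ relative to $\gamma$. Put $\bar F=\mathbb EF_\omega$ and $\bar s=\mathbb E[s_\omega\mid\text{data}]$. By (2), every learner has average excess error at least $\Lambda/2$, where

$$\Lambda=\mathbb E\|s_\omega\|_1-\mathbb E\|\bar s\|_1 .$$

Relative to $\gamma$ times a fair sign, $(X,Y)$ has density $F_\omega(x)+ys_\omega(x)$. Jensen's inequality gives $\bar F\ge1/2$. Bound each example's Kullback–Leibler divergence from $\bar F$ by the $\chi^2$ divergence. The mutual information $J$ between $\omega$ and the data then satisfies, for $m\le n$,

$$J\le4n\,\mathbb E\|F_\omega-\bar F\|_2^2+2m\,\mathbb E\|s_\omega\|_2^2.\tag{12}$$

*The construction.* Fix a small constant $c=c(d,R)\le\frac12\min\{1,6^{-1/d}R\}$. Take positive integers $k,p$ with $k+p\le N-1$. Put $\sigma=ck^{-1/d}$, and take $0<t\le c$ such that either $t\le\sigma$ or $p=1$.

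Let $\omega=(v_1,\dots,v_k)$ have independent uniform entries in $\{\pm p^{-1/2}\}^p$. Draw $i$ uniformly from $\{1,\dots,k\}$ and independent fair signs $\eta,\eta'$. With $\mathbf e_i$ the standard basis of $\mathbb R^k$, set

$$\theta=(\eta\sigma\mathbf e_i,\ \eta'tv_i,\ 0),\qquad Y=\eta\eta' .$$

The support has at most $4k$ points and lies within $\sqrt2c$ of the origin. It is covered by two balls of radius $\sqrt2\sigma$. The law therefore belongs to $\mathcal P(d,R)$.

Write $(x,x')$ for the first two blocks of coordinates, and $\phi_\sigma(z)=e^{-\sigma^2/2}\sinh\sigma z$. Then

$$s_\omega=\frac1k\sum_i\phi_\sigma(x_i)\,\phi_t(\langle v_i,x'\rangle),\qquad\|s_\omega\|_2^2=\frac{\sinh\sigma^2\,\sinh t^2}k\in[\epsilon^2,2\epsilon^2],$$

where $\epsilon^2=\sigma^2t^2/k$. Given $x'$, the summands are independent and symmetric. The $L^4$ and $L^2$ norms of each $\phi$ are comparable, so the same is true of $s_\omega$. Hölder's inequality then gives $\|s_\omega\|_1\ge c_1\epsilon$ for an absolute constant $c_1>0$.

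The formula for $F_\omega$ has $\cosh$ in place of $\sinh$. Its summands are independent under the prior, so

$$\mathbb E\|F_\omega-\bar F\|_2^2\le\frac{\cosh\sigma^2\,(\cosh t^2-1)}k\le\frac{t^4}k .$$

If $p=1$, then $F_\omega$ does not depend on $\omega$ at all. Thus (12) becomes

$$J\le4n\,\frac{t^4}k\,1\{p>1\}+4m\epsilon^2.\tag{13}$$

The functions $\phi_t(\langle v,\cdot\rangle)$ and $\phi_t(\langle v',\cdot\rangle)$ have inner product $\sinh(t^2\langle v,v'\rangle)\le t^2\langle v,v'\rangle+t^6$. Averaging over two independent draws from the posterior gives

$$\|\bar s\|_2^2\le2\epsilon^2\Big(t^4+\frac1k\sum_i\big|\mathbb E[v_i\mid\text{data}]\big|^2\Big).$$

By Pinsker's inequality, the expected squared posterior mean of a fair sign is at most twice its mutual information with the data. The $kp$ signs in $\omega$ are independent, so these informations sum to at most $J$. Hence

$$\mathbb E\|\bar s\|_2^2\le2\epsilon^2\big(t^4+2J/(kp)\big).$$

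It follows that $\Lambda\ge c_1\epsilon/2$ whenever $c$ and $J/(kp)$ are below an absolute constant. We make two choices of parameters.

*First choice.* Take $p=1$, $t=c$ and $k=\min\{\lfloor m^{1/(1+\alpha)}\rfloor,N-2\}$. Since $m\le N^{1+\alpha}$, we have $k\ge\frac12m^{1/(1+\alpha)}$. Then

$$\epsilon^2=c^4k^{-\alpha}\ge c^4m^{-\alpha/(1+\alpha)},\qquad J\le2^{3+\alpha}c^4k .$$

*Second choice.* Take $k=\max\{1,\lfloor(\tau m/N)^{1/\alpha}\rfloor\}$, $p=N-1-k$ and $t^2=c^2k\tau'$, where $\tau'=\min\{\tau,1\}$. Either $k=1$ or $k\le r\le D$. In both cases $k\le\sqrt N$ and $\tau'\le k^{-\alpha}$, so $p\ge N/4$ and $t\le\sigma$. Since $\tau m\le N(2k)^\alpha$, (13) gives $J\le4(1+2^\alpha)c^4kN$. Finally,

$$\epsilon^2=c^4k^{-a}\tau'\ge c^4\min\big\{1,\ \tau,\ \tau^{1/\alpha}(N/m)^{a/\alpha}\big\}.$$

For small $c$, both choices make $J/(kp)$ as small as required. They yield the two terms of $\rho$, and Theorem 2 is proved. ∎

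### 4.5 Transversal Borders

*Upper bound.* Write $x=zu+y$ with $y\perp u$, and put

$$V(y)=\sup_z|\hat s-s|(zu+y)\,e^{-z^2/8}.$$

Mehler's formula with parameter $1/3$ bounds the normalized Hermite polynomial of degree $l$ by $2\cdot3^{l/2}e^{z^2/8}$. Expand $\hat s_j-s_j$ in these polynomials of $z$. The coefficient of degree $l$ is a polynomial in $y$ of degree at most $j-l$, with $L^2$ norm at most $\|\hat s_j-s_j\|_2$. Hypercontractivity gives

$$\|V\|_4\le2\sum_j(j+1)3^{j/2}\|\hat s_j-s_j\|_2 .$$

By (11), $\mathbb E\|V\|_4^2\le C\rho^2$.

Fix $y$ and an interval $k\le z<k+1$, and put $K=|k|+1$. By (1), the $z$-derivative of $e^{-bz}s$ on this interval is at least $\Delta e^{\langle v,y\rangle-2RK}$. A wrong sign requires $|s|\le Ve^{K^2/8}$. This confines $z$ to a set of length at most

$$2\Delta^{-1}Ve^{K^2/8+3RK-\langle v,y\rangle}.$$

Multiply by the bound on $|s|$ and by the largest normal density on the interval. The sum over $k\in\mathbb Z$ converges, so (2) is at most

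$$C\Delta^{-1}\int V^2e^{-\langle v,y\rangle}\,d\gamma\le C\Delta^{-1}\|V\|_4^2 .$$

Its expectation is at most $C\rho^2/\Delta$.

*Lower bound.* Let $x_0$ be a coordinate unused in Section 4.4, with unit vector $\mathbf e_0$. With probability $1/2$ follow that construction. Otherwise let $Y$ be a fair sign and $\theta=cY\mathbf e_0$. Only two points are added to the support, so the choice of $c$ keeps the law in $\mathcal P(d,R)$. The discriminant is now

$$\tfrac12s_\omega+\tfrac12\phi_c(x_0).$$

It satisfies (1) with $b=0$, $v=0$ and $\Delta_0=\frac c2e^{-c^2/2}$.

The new data can be simulated from the old, so $\mathbb E\|\bar s\|_1$ does not increase. Write the new gap as an integral over $x_0$. The integrand is nonnegative by Jensen's inequality. It is also at least $\Lambda/2-|\phi_c(x_0)|$, which is at least $\Lambda/4$ when $|x_0|\le\Lambda/4$. The new gap is therefore at least a constant times $\Lambda^2$. Theorem 3 follows. ∎

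### 4.6 Boundedness Alone

Let $d=\infty$ and $m\le N^2$. If $n\le N^2$, then $n^{-1/8}\le(N/n)^{1/4}$ and Theorem 4 reduces to Theorem 2. Suppose that $n>N^2$.

*Upper bound.* Append pure noise coordinates until the dimension is $\lceil\sqrt n\rceil$. Theorem 2 then gives the bound $C(m^{-1/4}+n^{-1/8})$. It remains to obtain $C(m^{-1/6}+\sqrt\tau)$.

Let $k=\lfloor m^{1/3}\rfloor$, and let $P$ project onto the top $k$ eigenvectors of $\hat M_1$. As in Lemma 4, $g=\|(I-P)M_1(I-P)\|$ has mean at most $C(1/k+\tau)$. The discriminant $s^P$ of $(PX,Y)$ has coefficient tensors $P^{\otimes j}S_j$. The first identity in (7) and the argument for (8) give

$$|S_j-P^{\otimes j}S_j|^2\le j\,gR^{2j-2}.$$

Hence $\|s-s^P\|_2^2\le e^{R^2}g$.

Next estimate the density of $(PX,Y)$ from the labeled sample. Relative to $\gamma$ times a fair sign, it lies in the closed convex hull of the functions

$$2\cdot1\{y=y_0\}\,e^{\langle\theta,x\rangle-|\theta|^2/2},\qquad y_0=\pm1,\quad\theta\in\mathbb R^k,\quad|\theta|\le R .$$

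These are $C$-Lipschitz in $\theta$ as elements of $L^2$. By Dudley's bound, they and their hull have Gaussian width at most $C\sqrt k$. By Sudakov's inequality, the hull has a $\delta$-net of size $K$ with $\log K\le Ck/\delta^2$ [17, Chapters 7–8].

Given such a net, the minimum distance estimate has expected $L^1$ error at most $3\delta+C\sqrt{\log(2K)/m}$ [19, Chapter 7]. For $\delta=(k/m)^{1/4}$ this is at most $Cm^{-1/6}$. By (2), the plug-in rule has the required excess error.

*Lower bound.* Both choices in Section 4.4 remain valid. The first uses only $m\le N^2$. For the second, $\tau m/N\le\sqrt{m/N}\le\sqrt N$ and $\tau m/N\le1/\tau$.

Put $H=\max\{m^{1/3},n^{1/4}\}$. We need a lower bound of order $H^{-1/2}$. If $H>\sqrt m$ or $H<6$, the term $m^{-1/4}$ supplies it. Otherwise $k=\lfloor H/2\rfloor$ satisfies $3\le k\le N/2$.

Let $\omega=O$ be a uniform rotation in $SO(k)$. Let $z$ be uniform on the unit sphere of $\mathbb R^k$, let $Y$ be an independent fair sign, and set

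$$\theta=c\,(z,\ YOz,\ 0).$$

Let $q$ be the inner product of two independent copies of $z$, so that $\mathbb Eq^2=1/k$ and $\mathbb Eq^4\le3/k^2$. The functions $e^{\langle\theta,x\rangle-|\theta|^2/2}$ have inner products $e^{\langle\theta,\theta'\rangle}$ in $L^2(\gamma)$. After averaging over $O$, the two blocks of $\theta$ are independent. Therefore

$$\|s_\omega\|_2^2=\mathbb E\sinh^2(c^2q)\le\frac{2c^4}k,\qquad\mathbb E\|F_\omega-\bar F\|_2^2=\operatorname{Var}\cosh(c^2q)\le\frac{3c^8}{k^2}.$$

By (12), $J\le Cc^4k^2$, where $C$ is absolute from here on.

The quadratic part of $s_\omega$ is $(c^2/k)\langle x',Ox\rangle$. Its $L^2$ norm is $\epsilon=c^2/\sqrt k$, and its $L^1$ norm is comparable by hypercontractivity. The remainder has squared $L^2$ norm

$$\mathbb E\big[\sinh^2(c^2q)-c^4q^2\big]\le3c^4\epsilon^2 .$$

Concentration on $SO(k)$ gives $\mathbb Ee^{\langle B,O\rangle}\le e^{C|B|^2/k}$ for every matrix $B$ [20, Chapter 5]. Apply the variational formula for relative entropy with $B$ proportional to $\bar O=\mathbb E[O\mid\text{data}]$. This yields

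$$\mathbb E|\bar O|^2\le CJ/k\le Cc^4k .$$

Consequently $\mathbb E\|\bar s\|_2\le Cc^2\epsilon$. For small $c$, the gap $\Lambda$ is at least a constant times $\epsilon$, which has order $H^{-1/2}$. Theorem 4 is proved. ∎

## 5 CONCLUSIONS

Fix a small target excess error $\epsilon$, and let $N$ be at least of order $\epsilon^{-4d/(d+2)}$, so that Theorems 1 and 2 apply. A purely labeled sample must have size

$$m_E\asymp N\epsilon^{-\frac{4d+8}{d+4}}.$$

At the other end of the tradeoff, the same error is reached with

$$m_M\asymp\epsilon^{-\frac{4d+4}{d+2}}\ \text{ labeled examples and }\ n_M\asymp N\epsilon^{-4}\ \text{ unlabeled examples},$$

and neither number alone can be reduced in order. The measure of a label's worth proposed in [1] is therefore

$$\frac{n_M}{m_E-m_M}\asymp\epsilon^{-8/(d+4)}.$$

This ratio does not depend on the ambient dimension. It also *decreases* as the side information weakens, from nearly $\epsilon^{-2}$ for small $d$ to a constant at $d=\infty$. In that last case, all but order $\epsilon^{-4}$ of the $N\epsilon^{-4}$ examples may go unlabeled at the cost of a constant factor. Both features contrast with the algorithm-specific estimates in [1].

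Between the two ends, the samples reinforce each other. For finite $d$ and $m\le n\le\min\{m^2/N,N^{2+2/d}\}$, dividing the number of labels by $\lambda$ is compensated by multiplying the unlabeled sample by $\lambda^{4/d}$. For example, take $d=1$, $m=N^2$ and $n=N^{5/2}$. The labels alone give $N^{-10/24}$, and the unsupervised rate $(N/n)^{1/4}$ is $N^{-9/24}$. The mixed sample gives $N^{-11/24}$. No such polynomial gain is possible for two symmetric Gaussians [4].

The results assume a known noise covariance, and the constants grow rapidly with $R$. We have not determined the rate for finite $d$ when $n>N^{2+2/d}$, or for $d=\infty$ when $m>N^2$. Nor do we know whether the term $m^{-1/6}$ in Theorem 4 can be attained in polynomial time.
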